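# Revisiting the Gibbs Distribution in Log-Linear Learning: Synchrony, Delay and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a potential game, log-linear learning converges to the Gibbs distribution if players revise one at a time using current information. Marden and Shamma allowed simultaneous revisions and constrained action sets, and settled for stochastic stability in place of this formula. We ask how far the timing can be relaxed if memoryless players must keep the formula exactly. Revision schedules are assumed to be fair and independent of play.

Given a coloring of the interaction graph, we construct a local, uncoupled rule that converges to the Gibbs distribution in every finite potential game, under every pattern of simultaneous revisions, with any connected and symmetric action constraints. Delayed observations are a real obstacle, and the tolerable delay depends on the number of actions. In almost every $K\times2$ potential game, some rule tolerates delay $D$ if and only if $K\ge 2D+2$. For any number of players with unconstrained moves, one player with $4D+3$ actions suffices, whereas players with at most $K$ actions generically cannot tolerate delay $K(K-1)-1$. Finally, for two-action pairwise games, a local uncoupled rule with full support can preserve the Gibbs distribution if and only if no revising group contains a cycle of the interaction graph.

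## 1 Introduction

A learning rule can serve as a control law for a multi-agent system. The designer aligns utilities with a global objective so that the agents play a potential game, and the long-run distribution of play measures the quality of the design.

Log-linear learning [4] is attractive because this distribution is known. It is the Gibbs distribution, which gives a performance guarantee at every temperature. The usual derivation requires that:

(i) only one player revises in each period;

(ii) she observes the current actions of the others;

(iii) she can choose any of her actions;

(iv) she can evaluate actions that she did not play.

Simultaneous logit responses change the stationary distribution [2] and can destroy equilibrium selection [1]. Marden and Shamma [17] relax (i), (iii) and (iv) while keeping the potential maximizers stochastically stable. Their synchronous rules do so by making simultaneous revisions of neighbors impossible or vanishingly rare, and they regard the loss of the explicit distribution as the cost of their approach. Later work prevents such revisions through an exchange of random priorities [14].

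The sampling literature has met the same difficulty. Exact parallel samplers control the schedule [11] or exchange priorities or proposals before moving [10]. For delayed observations, [8] bounds the resulting bias. For probabilistic cellular automata, obstructions to reversible exact sampling go back to [7, 15], approximate samplers are given in [6], and invariant Markov measures are known in one dimension [16].

We consider rules with no memory, no messages and no control of the schedule. One rule must produce the Gibbs distribution under all fair schedules chosen independently of play. There are three main findings.

- **Synchrony can be unrestricted.** Given a coloring of the interaction graph, one local uncoupled rule handles all simultaneous revisions and all connected, symmetric action constraints (Corollary 3.1). Its guarantee holds at every temperature, unlike those of Theorems 4.2, 4.3 and 5.1 of [17].
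- **Delay has a sharp threshold.** In almost every $K\times2$ potential game, delay $D$ can be tolerated exactly when $K\ge2D+2$. The lower bound covers rules tailored to the game. For generic potentials, no fixed finite action sets tolerate all delays (Theorem 4.1).
- **Completeness conflicts with synchrony.** For two-action pairwise games, local uncoupled rules with full support can be exact if and only if all revising groups induce forests (Theorem 5.1). Proposition 4.1 of [17] treats groups that contain no edge.

The construction lets a player move only while her senior neighbors are at actions from which they ignore her. Neighbors still move simultaneously, but the errors cancel. Making moves conditional on a neighbor's state is an idea from kinetically constrained models [13], and exit rates exponential in the current payoff appear in Markov approximation [5]. The contribution of the construction is the cancellation that their combination produces. All our lower bounds concern the exact distribution, rather than stochastic stability.

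Section 2 gives the model and Section 3 the constructions. Sections 4 and 5 prove the lower bounds for delay and completeness. Section 6 treats payoff information, and Section 7 concludes.

## 2 Setup

### 2.1 Potential Games on Graphs

There are $n\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements, and a utility function $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. The game has a potential $\phi$, meaning that $U_i-\phi$ does not depend on $a_i$. Fix a temperature $\tau>0$. The *Gibbs distribution* is

$$\mu(a)\propto e^{\phi(a)/\tau}.$$

The game is played on a graph $\Gamma$ if each $U_i$ depends only on the actions of $i$ and her neighbors. The complete graph is always admissible. Each player has a designated null action $0$, and we set

$$M_i=\max_{a,\,b_i}e^{(U_i(b_i,a_{-i})-U_i(a))/\tau}\ge1.$$

Moves are unconstrained unless stated otherwise. With *constrained action sets*, player $i$ can move from $a_i$ only into a set $C_i(a_i)\ni a_i$. As in [17], the graph of her feasible moves is then assumed to be connected and symmetric.

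### 2.2 Rules and Schedules

A *rule* specifies a distribution $p_i(\cdot\mid a)$ on $\mathcal A_i$ for each player $i$ and observed profile $a$. Thus all rules are memoryless. Players randomize independently. A rule is

- *local* if $p_i$ depends only on the actions of $i$ and her neighbors;
- *complete* if every $p_i(b_i\mid a)$ is positive;
- *irreducible* if unilateral moves of positive probability lead from every profile to every other.

A rule defined on a class of games is *uncoupled* [12] if $p_i$ depends on the utility functions only through $U_i$. It may depend on $i$, $\tau$, the graph and the action sets.

Our timing model follows the partially asynchronous model of [3]. A *schedule with delay $D$* specifies a group $G_t$ for each $t\ge0$, and observation times

$$\max(0,t-D)\le o_{ij}(t)\le t,\qquad o_{ii}(t)=t.$$

Each $i\in G_t$ observes the profile $\hat a^i(t)=(a_j(o_{ij}(t)))_j$ and draws $a_i(t+1)$ from $p_i(\cdot\mid\hat a^i(t))$. The others keep their actions. Schedules are fixed in advance. A schedule is *fair* if, for some $B$, every player revises in every $B$ consecutive periods.

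A *revision process* $q$, as in [1, 17], has $D=0$ and draws the groups independently from $q$. We assume that each player belongs to some group of positive probability.

**Definition 2.1** *A rule* tolerates delay $D$ *if the law of $a(t)$ converges to $\mu$ from every initial profile, under every fair schedule with delay $D$. It is* $D$-exact *if, under every schedule with delay $D$, $a(0)\sim\mu$ implies $a(t)\sim\mu$ for all $t$.*

**Lemma 2.1** *A rule that tolerates delay $D$ is irreducible and $D$-exact. The converse holds if $p_i(a_i\mid a)>0$ for all $i$ and $a$.*

*Proof:* Convergence under the undelayed round-robin schedule gives irreducibility, since $\mu$ has full support. The first $T$ periods of any schedule define a transition matrix $H$ from $a(0)$ to $a(T)$. Repeat this block forever, inserting between copies a period in which everyone revises. The resulting schedule is fair. The laws at the beginnings and ends of the copies both tend to $\mu$, so $\mu H=\mu$.

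Conversely, fix a fair schedule and a profile $a^\circ$. The windows $(a(t-D),\dots,a(t))$ form a time-inhomogeneous Markov chain. There are $T_0$ and $\eta>0$ such that, from any window at any time, the window $T_0$ periods later is $(a^\circ,\dots,a^\circ)$ with probability at least $\eta$. Indeed, the players can follow a unilateral path to $a^\circ$, waiting at least $D$ periods before each move and after the last one. By Doeblin coupling, the laws from any two initial distributions merge geometrically. Take one of them to be $\mu$. □

Throughout, we write

$$Q_i(b_i\mid a)=p_i(b_i\mid a)-\mathbf 1\{b_i=a_i\}.$$

## 3 Revisiting Asynchrony

### 3.1 An Example

Two players choose from $\{0,1\}$. Both receive $1$ if they agree and $0$ otherwise. If both make a logit response in every period, the stationary distribution is uniform at every temperature.

Put $\epsilon=e^{-1/\tau}$ and $c=\epsilon/4$, and consider these switching probabilities instead.

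| Profile | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| Gibbs weight | $1$ | $\epsilon$ | $\epsilon$ | $1$ |
| Player 1 | $c$ | $c$ | $c/\epsilon$ | $c\epsilon$ |
| Player 2 | $c$ | $c/\epsilon$ | $0$ | $0$ |

When both revise, the weight entering $11$ is $c^2+\epsilon c(1-c/\epsilon)=c\epsilon$, which equals the weight leaving it. The other profiles balance as well. Player 2 moves only when $a_1=0$, and there player 1 ignores $a_2$.

### 3.2 Gated Learning

Fix a proper coloring of $\Gamma$ with colors $1,\dots,\chi$. Of two neighbors, the one with the smaller color is *senior* and the other is *junior*.

A *base rule* $\bar p_i$ is a local rule for player $i$ that, for each fixed $a_{-i}$, is irreducible on $\mathcal A_i$, keeps the current action with positive probability, and satisfies

$$\sum_{a_i}\mu(a)\,\bar p_i(b_i\mid a)=\mu(b_i,a_{-i}). \tag{1}$$

It is *$L$-blind* if there are sets $\{0\}=Z_i^0\subseteq\dots\subseteq Z_i^L\subseteq\mathcal A_i$ such that

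- for $r<L$, one step from $Z_i^r$ always ends in $Z_i^{r+1}$;
- for $a_i\in Z_i^L$, the distribution $\bar p_i(\cdot\mid a)$ does not depend on $a_{-i}$.

In *gated learning*, a revising player uses her base rule if she observes all her senior neighbors at $0$. Otherwise she keeps her action.

**Theorem 3.1** *Consider a finite potential game on $\Gamma$. If every player who has a junior neighbor uses a $\chi D$-blind base rule, then gated learning is $D$-exact and tolerates delay $D$.*

*Proof:* For irreducibility, we show by induction on the color of $i$ that any $a$ can be changed to any $(b_i,a_{-i})$. Bring the senior neighbors of $i$ to $0$ one at a time, move $i$ to $b_i$, and restore the neighbors. By Lemma 2.1, it remains to prove exactness.

*Expansion.* Fix a schedule, a horizon $T$ and a final profile $b$. Write each factor $p_i$ in the probability of a trajectory as an indicator plus $Q_i$. Then $\Pr[a(T)=b]=\sum_S w_S$, where $S$ ranges over sets of scheduled revisions $(i,t)$ with $t<T$, and

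$$w_S=\sum\mu(a(0))\prod_{(i,t)\in S}Q_i\big(a_i(t+1)\mid\hat a^i(t)\big). \tag{2}$$

The sum in (2) is over trajectories that end at $b$ and in which actions change only at revisions in $S$. Since $w_\emptyset=\mu(b)$, it suffices to prove that $w_S=0$ for $S\ne\emptyset$.

From now on, a revision means a member of $S$. For each player $i$ who revises, let $t_i$ be her first revision time. Then

$$x_i:=a_i(0)=\dots=a_i(t_i)$$

is a free summation variable. A revision $(l,t)$ *reads* $x_i$ if $l$ is a neighbor of $i$ and $o_{li}(t)\le t_i$. This forces $t\le t_i+D$.

*Choosing a variable.* Call a revising player $i$ *pinned* if a revision of a junior neighbor $l$ reads $x_i$. In that case $t_l\le t_i+D$, and the gate of $l$ forces $x_i=0$ in every nonzero term of (2).

Let $t_*=\min_i t_i$. Start from a player attaining this minimum, and repeatedly pass from a pinned player to a junior who pins her. Colors increase, so an unpinned player is reached within $\chi-1$ steps. Let $j$ be an unpinned player with the smallest first revision time. Then

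$$t_j\le t_*+(\chi-1)D. \tag{3}$$

*Cancellation.* Fix all variables except $x_j$, and suppose that the term is nonzero for some value of $x_j$.

First, the revision $(j,t_j)$ observes the value $a_i(0)$ for every neighbor $i$. A junior neighbor has not revised by time $t_j$, since she would then have read $x_j$. A senior neighbor is observed at $0$, because the gate of $j$ is open. Either she has not revised before $t_j$, or she is pinned by the choice of $j$. In both cases her initial action is $0$.

Second, no other $Q$-factor depends on $x_j$. The only revisions that read $x_j$ are revisions $(i,t)$ of senior neighbors, and by (3) these have $t\le t_*+\chi D$. Player $i$ started at $0$ and made at most $\chi D$ earlier revisions, each with a nonzero factor. Hence $a_i(t)\in Z_i^{\chi D}$. Her base rule therefore ignores $x_j$, and her gate does not involve the junior player $j$.

The sum over $x_j$ is thus a multiple of

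$$\sum_{x_j}\mu(x_j,a_{-j}(0))\,Q_j\big(a_j(t_j+1)\mid x_j,a_{-j}(0)\big),$$

which vanishes by (1). □

### 3.3 Arbitrary Revision Processes

With constrained action sets, define

$$\bar p_i(b_i\mid a)=\frac{e^{-(U_i(a)-U_i(0,a_{-i}))/\tau}}{2|\mathcal A_i|M_i}\qquad\text{for } b_i\in C_i(a_i)\setminus\{a_i\}. \tag{4}$$

The remaining probability, which is at least $1/2$, is assigned to $a_i$.

**Corollary 3.1** *Consider any finite potential game with connected, symmetric action constraints. Gated learning with (4) is local and uncoupled, and tolerates delay $0$. Under every revision process, its unique stationary distribution is $\mu$.*

*Proof:* On every feasible move, $\mu(a)\bar p_i(b_i\mid a)=\mu(0,a_{-i})/(2|\mathcal A_i|M_i)$. Symmetry of the constraints gives (1). The base rule is $0$-blind, so Theorem 3.1 applies. Averaging over the revising group gives stationarity under $q$, and irreducibility gives uniqueness. □

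In particular, everyone may revise in every period, and the stationary expected potential is still at least $\max\phi-\tau\log|\mathcal A|$.

On graphs of bounded degree, the gates slow relaxation by a factor independent of $n$, while parallel revision gains a factor proportional to $n$. Let $\kappa$ be the spectral gap of ordinary log-linear learning, in which one uniformly chosen player draws her action from $\mu(\cdot\mid a_{-i})$.

**Proposition 3.1** *Suppose that $\Gamma$ has maximum degree $d$, that $\chi\le d+1$, and that $|\mathcal A_i|\le K$ and $M_i\le M$ for all $i$. Let $P$ be the transition matrix of gated learning with (4) when players revise independently with probability $\omega\in(0,1]$. There is a constant $C=C(d,K,M)$ such that, for every $f$,*

$$\operatorname{Var}_\mu(Pf)\le(1+\omega n\kappa/C)^{-1}\operatorname{Var}_\mu(f).$$

*Proof:* The constants in $\lesssim$ depend only on $d,K,M$. Put $g=Pf$. Let $\mathcal E$ be the sum of $\mu(a)(g(a)-g(b))^2$ over ordered pairs that differ in one coordinate. Let $\mathcal E_0$ be the same sum restricted to moves that the gated rule permits. The definition of $\kappa$ gives $n\kappa\operatorname{Var}_\mu g\le\mathcal E/2$.

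The irreducibility argument in Theorem 3.1 replaces a change by player $i$ with a permitted path of bounded length, using only players within distance $d$ of $i$. Along this path $\mu$ changes by a bounded factor, and each permitted move lies on boundedly many such paths. Cauchy–Schwarz gives $\mathcal E\lesssim\mathcal E_0$.

Let $B_i$ consist of $i$ and her neighbors. For $X\sim P(a,\cdot)$, which has independent coordinates, put

$$V(a)=\operatorname{Var}f(X),\qquad V_i(a)=\operatorname{Var}\mathbb E[f(X)\mid X_{B_i}].$$

In the orthogonal decomposition of $f(X)$ by subsets of coordinates [9], each nonconstant component contributes to at most $d+1$ of the $V_i(a)$. Hence $\sum_iV_i\le(d+1)V$.

Consider a permitted move $a\to b$ by player $i$. The laws $P(a,\cdot)$ and $P(b,\cdot)$ agree outside $B_i$, so they give the same function $F=\mathbb E[f(X)\mid X_{B_i}=\cdot\,]$. Both assign probability at least $\omega/(2^{d+1}KM^2)$ to $X_{B_i}=b_{B_i}$. Comparing each of $g(a)$ and $g(b)$ with $F(b_{B_i})$ gives

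$$\omega\,(g(a)-g(b))^2\lesssim V_i(a)+V_i(b).$$

Summing over permitted moves, and using $\mu P=\mu$, we obtain

$$\omega n\kappa\operatorname{Var}_\mu g\lesssim\omega\mathcal E_0\lesssim\mathbb E_\mu V=\operatorname{Var}_\mu f-\operatorname{Var}_\mu g. \qquad\square$$

The constant obtained grows rapidly with $d$ and $1/\tau$.

### 3.4 Delayed Observations

To tolerate delay, a player must ignore the others for several steps and still satisfy (1). She can do so by making all payoff-dependent choices at a single action.

Choose a *hub* $*\in\mathcal A_i$, and divide the other actions into one or two ordered lists, called *corridors*. Put $\pi(x)=e^{U_i(x,a_{-i})/\tau}$ and $c_i=M_i^{-|\mathcal A_i|}/4$. For a corridor $z_0,\dots,z_L$, set $z_{L+1}=*$, $F_{-1}=0$ and $F_r=c_iM_i^r\pi(z_r)$. For $0\le r\le L$, define

$$\bar p_i(z_{r+1}\mid z_r,a_{-i})=c_iM_i^r,\qquad \bar p_i(z_r\mid *,a_{-i})=\frac{F_r-F_{r-1}}{\pi(*)}. \tag{5}$$

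All remaining probability is assigned to the current action.

The definition of $M_i$ gives $F_r\ge F_{r-1}$ and $F_L/\pi(*)\le1/4$, so these are probabilities. The flows into and out of $z_r$ both equal $F_r$. The hub sends $F_L$ to the corridor and receives $F_L$ from it. Thus (5) is an uncoupled base rule. With one corridor starting at $z_0=0$, it is $(|\mathcal A_i|-2)$-blind. Theorem 3.1 now gives the following.

**Corollary 3.2** *Suppose that moves are unconstrained and every player with a junior neighbor has at least $\chi D+2$ actions. Then a local uncoupled rule tolerates delay $D$ in every potential game on $\Gamma$.*

If players observe everyone, the dependence on $\chi$ disappears.

**Theorem 3.2** *Suppose that moves are unconstrained and $|\mathcal A_1|\ge4D+3$. For any number of players, an uncoupled rule tolerates delay $D$ in every potential game.*

*Proof:* Player 1 uses (5) with two corridors, each containing at least $2D+1$ actions. Call their first actions *signals*, and call the other players *followers*.

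List the follower profiles as $y^1,\dots,y^N$ so that consecutive profiles differ in one coordinate, as in a reflected Gray code. Associate the pairs $\{y^1,y^2\},\{y^3,y^4\},\dots$ with one signal, and the pairs $\{y^2,y^3\},\{y^4,y^5\},\dots$ with the other. Suppose that follower $j$ observes a signal $\sigma$ and a follower profile $y$ whose $\sigma$-partner $y'$ differs from it in coordinate $j$. She then switches to $y'_j$ with probability

$$\frac{e^{U_j(\sigma,y')/\tau}}{e^{U_j(\sigma,y)/\tau}+e^{U_j(\sigma,y')/\tau}}.$$

In all other cases she stays. The rule is irreducible, has positive staying probabilities, and satisfies (1) for each player.

It remains to show that $w_S=0$ in (2) for $S\ne\emptyset$. Regard all players as neighbors, and put $t_1=\infty$ if player 1 has no revision in $S$.

Suppose that no revision reads $x_1$. Then player 1 revises before every follower, and summing over $x_1$ gives zero by (1).

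Otherwise, $x_1$ is a signal $\sigma$ in every nonzero term. Let $j$ be a follower with the smallest $t_j$, so that $t_j\le t_1+D$. Through time $t_j+D$, player 1 has completed at most $2D$ revisions and remains in the corridor of $\sigma$. In a nonzero term, every follower revision up to that time must therefore observe $\sigma$.

In particular, $(j,t_j)$ observes the initial profile, and the initial follower profile belongs to a $\sigma$-pair in direction $j$. Up to time $t_j+D$, the followers stay in this pair until another follower revises. The first such revision, if it occurs by time $t_j+D$, observes a member of the pair and has $Q$-factor zero.

We may therefore assume that there is no such revision. Then only player 1 reads $x_j$, and she does so from a corridor, where she ignores it. Summing over $x_j$ gives zero by (1). □

We make no claim that the corridor rules converge quickly.

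## 4 A Lower Bound for Delay

The preceding rules use more actions as the delay grows. Some such growth is unavoidable, even for players who know the entire game.

**Theorem 4.1** *Fix $\tau$, $D$ and the action sets. Suppose that either*

*(a) every player has at most $K$ actions and $D\ge K(K-1)-1$, or*

*(b) one player has at most $2D+1$ actions and all others have two.*

*Then, for Lebesgue-almost every $\phi\in\mathbb R^{\mathcal A}$, no rule tolerates delay $D$.*

We prepare the proof with two lemmas. Consider a $D$-exact rule. Select two players, with action sets $X$ and $Y$, and fix the actions of the others. Let $m(x,y)$ be the resulting weights $e^{\phi/\tau}$. Let $P_y$ be the first player's transition matrix when she observes $y$, and $R_x$ the second player's when she observes $x$.

**Lemma 4.1** *Under (a) or (b), for all $k,l\ge0$ and all $x',y'$,*

$$\sum_{x,y}m(x,y)\,P_y^k(x,x')\,R_x^l(y,y')=m(x',y'). \tag{6}$$

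*Proof:* If $k=0$ or $l=0$, use a schedule in which only one player revises. Otherwise, let the first player revise in $k$ consecutive periods starting at $\alpha$, and the second in $l$ consecutive periods starting at $\beta$. Each can observe the other's initial action throughout, provided that

$$\alpha+k-1\le\beta+D,\qquad \beta+l-1\le\alpha+D.$$

Such $\alpha,\beta$ exist when $k+l\le2D+2$, so exactness gives (6) in this range. We now extend the range.

*Case (a).* Every $P_y$ has eigenvalue $1$. Multiply their characteristic polynomials and divide by $(z-1)^{|Y|-1}$. The result annihilates every $P_y$, vanishes at $1$, and has degree $k_0+1$, where $k_0=|Y|(|X|-1)$. Therefore $P_y^k$ is a linear combination of $P_y^0,\dots,P_y^{k_0}$ whose coefficients sum to one and do not depend on $y$. The same holds for $R_x^l$ with $l_0=|X|(|Y|-1)$. Since $k_0+l_0\le2K(K-1)\le2D+2$, equation (6) follows.

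*Case (b).* We may take $Y=\{0,1\}$ and $|X|\le2D+1$. Define a row vector $F$ by

$$F(x)=m(x,0)R_x(0,1)=m(x,1)R_x(1,0).$$

The two expressions agree by (6) with $k=0$ and $l=1$. Put $\theta_x=1-R_x(0,1)-R_x(1,0)$ and $\Theta=\operatorname{diag}(\theta_x)$. Then $R_x^{l+1}-R_x^l=\theta_x^l(R_x-I)$. Hence the left sides of (6) for $(k,l+1)$ and $(k,l)$ agree exactly when

$$F\Theta^lP_0^k=F\Theta^lP_1^k. \tag{7}$$

We know (7) for $k+l\le2D+1$, and need it for all $k,l$.

Let $V_0$ be the span of all the vectors $F\Theta^l$, and let $r$ be its dimension. We may assume $r\ge1$. The vectors with $l<r$ span $V_0$. Thus $vP_0^k=vP_1^k$ for $v\in V_0$ and $k\le2D+2-r$, and in particular for $k\le|X|-r+1$.

The spaces $V_k=V_0+V_0P_0+\dots+V_0P_0^k$ grow strictly until they become $P_0$-invariant. So $V_{|X|-r}$ is $P_0$-invariant. For $v\in V_0$ and $k\le|X|-r$,

$$(vP_0^k)P_1=vP_1^{k+1}=(vP_0^k)P_0.$$

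The matrices $P_0$ and $P_1$ therefore agree on an invariant space containing $V_0$. This proves (7) for all $k,l$. □

**Lemma 4.2** *There is a null set of weights $m$, independent of the rule, outside which the following holds. If (6) holds for all $k,l$, then at no $(x,y)$ do both players change action with positive probability.*

*Proof:* The matrix $P_y$ has the positive invariant vector $m(\cdot,y)$, so it partitions $X$ into closed communicating classes. Let $X_{xy}$ be the class of $x$. Define $Y_{xy}$ from $R_x$ in the same way. Taking Cesàro limits in $k$ and $l$ in (6) gives

$$\sum_{\substack{x,y:\\ x'\in X_{xy},\ y'\in Y_{xy}}}m(x,y)\,\frac{m(x',y)}{\sum_{u\in X_{xy}}m(u,y)}\,\frac{m(x,y')}{\sum_{v\in Y_{xy}}m(x,v)}=m(x',y'). \tag{8}$$

The rule enters (8) only through the partitions, for which there are finitely many possibilities.

Suppose that both players can move at $(x_0,y_0)$. Choose $x'\in X_{x_0y_0}\setminus\{x_0\}$ and $y'\in Y_{x_0y_0}\setminus\{y_0\}$. With the partitions fixed, (8) is a rational equation in $m$. To see that it is not an identity, put $m(x',y')=\eta$ and let all other weights be $1$. The term $(x_0,y_0)$ alone is at least $1/(|X||Y|)$, so (8) fails for small $\eta$.

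Its solutions therefore form a null set. Take the finite union over partitions and profiles. □

*Proof of Theorem 4.1:* Discard the potentials that are exceptional in Lemma 4.2 for some pair of players and some profile of the others. These form a null set. Suppose that a rule tolerates delay $D$ for a remaining potential. By Lemmas 2.1, 4.1 and 4.2, the rule is irreducible and at most one player can move at each profile.

If player $i$ can move from $a$ to $b$, she can also move at $b$, since the communicating classes of her one-player chain are closed. So no other player can move at $b$. By induction, $a_{-i}$ never changes along a path from $a$. This contradicts irreducibility. □

Combining (b) with Corollary 3.2 for $\chi=2$ gives the threshold.

**Corollary 4.1** *In almost every $K\times2$ potential game with unconstrained moves, some rule tolerates delay $D$ if and only if $K\ge2D+2$. When such a rule exists, it can be chosen uncoupled.*

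Thus generic two-action games tolerate all simultaneous revisions, but no delay. For any $n$, if all players but one have two actions, the least sufficient number of actions for the remaining player lies between $2D+2$ and $4D+3$.

## 5 Revisiting Completeness

Gated learning sometimes forbids a feasible move. We now determine when this can be avoided for a given revision process.

A *two-action pairwise game* on $\Gamma$ has $\mathcal A_i=\{-1,1\}$ and

$$\phi(a)/\tau=\sum_ih_ia_i+\sum_{ij\in\Gamma}J_{ij}a_ia_j,$$

with arbitrary real coefficients.

**Theorem 5.1** *Fix $\Gamma$, $\tau$ and a revision process $q$. The following are equivalent.*

*(a) Some complete, local, uncoupled rule has $\mu$ stationary under $q$ in every two-action pairwise game on $\Gamma$.*

*(b) Every group of positive probability induces a forest in $\Gamma$.*

*If some group of positive probability contains a triangle, then (a) fails even without the requirement of locality.*

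The first step shows that an uncoupled rule cannot offset the error of one group against that of another. For a nonempty set $S$ of players, define

$$E_S(b)=\sum_{a_S}\mu(a_S,b_{-S})\prod_{i\in S}Q_i(b_i\mid a_S,b_{-S}).$$

Let $\bar q_S$ be the probability that the revising group contains $S$.

**Lemma 5.1** *Consider a class of potential games that is closed under adding to any $U_j$ a nonnegative function of $a_j$ vanishing at a designated action. An uncoupled rule has $\mu$ stationary under $q$ throughout the class if and only if, throughout the class, $E_S=0$ whenever $\bar q_S>0$.*

*Proof:* Expanding the transition matrix $P$ gives $\mu P-\mu=\sum_{S\ne\emptyset}\bar q_SE_S$, which proves sufficiency.

For necessity, fix a set $T$ and sum this identity over $b_{-T}$. Terms with $S\not\subseteq T$ vanish because each $Q_i(\cdot\mid a)$ sums to zero. Hence

$$\sum_{b_{-T}}\ \sum_{\emptyset\ne S\subseteq T}\bar q_SE_S(b)=0.$$

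Now add a function $v_j(a_j)$ to $U_j$ for each $j\notin T$. The rules of the players in $T$ do not change. Up to normalization, the inner sum is multiplied by $\prod_{j\notin T}e^{v_j(b_j)/\tau}$. These products span all functions of $b_{-T}$, so the inner sum vanishes for each $b$. Induction on $|T|$ gives $\bar q_TE_T=0$. □

*Proof of Theorem 5.1:* Let $s_i(a)$ be the switching probability, so that $Q_i(b_i\mid a)=-a_ib_is_i(a)$. The condition $E_{\{i\}}=0$ says that, for some function $\lambda_i$,

$$s_i(a)=\lambda_i(a_{-i})\exp\Big(-a_i\Big(h_i+\sum_jJ_{ij}a_j\Big)\Big).$$

Given this, $E_S=0$ says that, for every $a_{-S}$,

$$\sum_{a_S}\ \prod_{i\in S}a_i\lambda_i(a_{-i})\prod_{ij\in\Gamma[S]}e^{-J_{ij}a_ia_j}=0, \tag{9}$$

where $\Gamma[S]$ is the induced subgraph. We also use the following identity, obtained from $e^{ux}=\cosh u\,(1+x\tanh u)$:

$$\sum_{x,y=\pm1}xy\,e^{uy+vx-Jxy}=0\iff\tanh u\tanh v=\tanh J. \tag{10}$$

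*(b) implies (a).* For each edge with $i<j$, put

$$\tanh u_{ij}=\sqrt{|\tanh J_{ij}|},\qquad u_{ji}=\operatorname{sgn}(J_{ij})\,u_{ij}.$$

Take $\lambda_i=c_i\exp(\sum_ju_{ij}a_j)$, with $c_i$ chosen so that $\max_as_i(a)=1/2$. This rule is complete, local and uncoupled.

By (10), each factor $e^{u_{ij}a_j+u_{ji}a_i-J_{ij}a_ia_j}$ is affine in $(a_i,a_j)$. If $\Gamma[S]$ is a forest, the product of its edge factors has degree at most $|S|-1$. It is therefore orthogonal to $\prod_{i\in S}a_i$, which gives (9).

*(a) implies (b).* Suppose that a group of positive probability contains a cycle. It then contains a chordless cycle, whose players we label $1,\dots,L$ cyclically. Consider the games $U_i=\tau a_i\sum_jJ_{ij}a_j$ with positive couplings on this cycle and zero couplings elsewhere. Fix the actions of the other players.

We claim that the positive functions $\lambda_i$ factor:

$$\lambda_i=\psi_i^-(a_{i-1})\,\psi_i^+(a_{i+1}). \tag{11}$$

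Suppose first that $L\ge4$. By locality, $\lambda_i$ is a $2\times2$ matrix $\Lambda_i$ indexed by $(a_{i-1},a_{i+1})$. Since $i-1,i,i+1,i+2$ are distinct, equation (9) for $\{i,i+1\}$ reads

$$\Lambda_iN\Lambda_{i+1}=0,\qquad N(y,x)=xy\,e^{-J_{i,i+1}xy}.$$

The matrix $N$ is invertible and $\Lambda_{i+1}\ne0$. So $\Lambda_i$ has rank one, proving (11).

Suppose next that $L=3$. Here locality is not needed. For $\{i,j,k\}=\{1,2,3\}$, write

$$\log\lambda_i=\text{const}+u_{ij}a_j+u_{ik}a_k+w_ia_ja_k.$$

By (9) and (10),

$$\tanh(u_{ij}+\sigma w_i)\tanh(u_{ji}+\sigma w_j)=\tanh J_{ij},\qquad\sigma=\pm1. \tag{12}$$

The second factor is nonzero and, by uncoupledness, independent of $J_{ik}$. Hence $w_i$ is independent of $J_{ik}$. By symmetry it is also independent of $J_{ij}$, so it is a constant.

Choose all three couplings larger than $\max_i|w_i|$. Each argument of $\tanh$ on the left of (12) exceeds $J_{ij}$ in absolute value, so it keeps its sign when $\sigma$ changes. Since the products are positive, all four arguments have the same sign. Some pair of players has $w_iw_j\ge0$. For this pair, changing $\sigma$ moves both absolute values weakly in the same direction, so (12) forces $w_i=w_j=0$. Equation (12) for the pair $i,k$ then gives $w_k=0$. This proves (11).

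Now define the edge factors

$$H_i(x,y)=\psi_{i+1}^-(x)\,\psi_i^+(y)\,e^{-J_{i,i+1}xy}.$$

Equation (9) for $\{i,i+1\}$ says that $H_i(x,y)=\alpha_i+\beta_ix+\gamma_iy$. Direct calculation gives

$$\begin{aligned}4\beta_i\gamma_i&=H_i(1,-1)H_i(-1,1)-H_i(1,1)H_i(-1,-1)\\&=2\sinh(2J_{i,i+1})\prod_{x=\pm1}\psi_{i+1}^-(x)\psi_i^+(x)>0.\end{aligned} \tag{13}$$

For the whole cycle, (9) says that $a_1\cdots a_L$ has coefficient zero in $\prod_iH_i(a_i,a_{i+1})$. To produce this monomial, each edge must supply a different endpoint. There are two ways to do so, one for each orientation of the cycle. Thus

$$\prod_i\beta_i+\prod_i\gamma_i=0.$$

By (13), these two products are nonzero and have the same sign, a contradiction. □

Some asymmetry between players, such as our coloring, is also necessary. Take two players who may revise together, with $h_1=h_2=0$ and $J<0$. If an uncoupled rule has $\lambda_1=\lambda_2=\lambda$, then (9) becomes

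$$e^{-J}\big(\lambda(1)^2+\lambda(-1)^2\big)=2e^{J}\lambda(1)\lambda(-1),$$

which forces $\lambda=0$.

## 6 Payoff Based Implementation

Suppose that players have marginal contribution utilities $U_i(a)=\phi(a)-\phi(0,a_{-i})$, as in Section 2.2 of [17], and that these are nonnegative. The factor $M_i$ in (4) is then unnecessary. A player whose gate is open can take each feasible move with probability

$$\frac{e^{-U_i(a)/\tau}}{2|\mathcal A_i|},$$

and the proof of Corollary 3.1 is unchanged. She needs only her current action, her realized payoff, and one bit stating whether all her senior neighbors are at $0$. That bit cannot be dropped.

**Proposition 6.1** *Consider two players with actions $\{0,1\}$ who revise together with positive probability. No irreducible uncoupled rule that observes only $(a_i,U_i(a))$ has $\mu$ stationary in all games with nonnegative marginal contribution utilities.*

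*Proof:* At action $0$ the payoff is always zero, so the switching probability there is a constant $c_i$. By Lemma 5.1, $E_{\{i\}}=0$, which gives $\mu(a)s_i(a)=c_i\mu(0,a_{-i})$. Irreducibility requires $c_1c_2>0$. The condition $E_{\{1,2\}}=0$ becomes

$$0=\sum_a(-1)^{a_1+a_2}\mu(a)s_1(a)s_2(a)=c_1c_2\left(\frac{\mu(0,1)\mu(1,0)}{\mu(1,1)}-\mu(0,0)\right).$$

This fails for $\phi(a)=a_1a_2$. □

## 7 Conclusion

Simultaneous revisions and connected, symmetric action constraints do not force a designer to give up the Gibbs distribution. Keeping it with an uncoupled rule can require asymmetry between players and the occasional prohibition of feasible moves. Delayed observations impose a further limit, which for generic $K\times2$ games is exactly $D\le(K-2)/2$.

One gap remains. When every player has $K\ge3$ actions, our results place the largest delay tolerable in all potential games between $\lfloor(K-3)/4\rfloor$ and $K(K-1)-2$. We do not know its order of growth.
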